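\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\def\K{\mathbf{K}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\W{\mathcal{W}}
\def\om{\mathrm{OM}}

\begin{document}
\title[Exact SDP formulations of ordered median problems]{Limits of exact Semidefinite Programming formulations for continuous ordered median problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Blanco, El-Haj-Ben-Ali and Puerto approximate continuous ordered median location problems by semidefinite programs in which the weights $\lambda$ appear only in the objective function. We study when a single program of that kind, of any size, can be exact. For unconstrained problems with nonnegative weights this is always possible. We construct fifteen weighted demand points in the Euclidean plane for which it becomes impossible once the last of the non-increasing weights may be negative. We also give examples with non-increasing signed weights for every rational $\ell_\tau$-norm, $\tau>1$, in every dimension $d\ge2$. For arbitrary real weights, we prove that a sufficiently large set of points in Euclidean space has an exact formulation over every compact semi-algebraic region if and only if it is collinear, and that no sufficiently large planar set has this property for rational $\tau\notin\{1,2\}$. Finally, Euclidean equity problems with unit demands have exact formulations over all compact semi-algebraic regions of the plane, but need not have one over a box in $\R^3$.
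\end{abstract}

\maketitle

\section{Introduction}

An ordered median function sorts the distances from a facility to the demand points and combines them with weights $\lambda_1,\ldots,\lambda_n$ (see \cite{NP05}). Nonnegative weights give the Weber, center, $k$-centrum and trimmed-mean problems. Negative weights are needed to model repulsion, and also equity criteria such as the range and the total envy.

Blanco, El-Haj-Ben-Ali and Puerto \cite{BEP} proposed one method for this whole family, for any rational $\ell_\tau$-norm and any dimension. They describe the distances and their sorting by polynomial constraints and apply the hierarchy of Lasserre \cite{Las}. For scalar weights, each resulting semidefinite program (SDP) has a feasible set that does not depend on $\lambda$ and an objective that is linear in $\lambda$. In their experiments the first relaxation is already very accurate. The same authors later showed that for $\lambda_1\ge\cdots\ge\lambda_n\ge0$ no hierarchy is needed, since a single SDP solves the unconstrained problem \cite{BPE} (see also \cite{NPS} for the Weber problem). This suggests asking whether, for given demand points, some SDP of the kind used in \cite{BEP} is exact for all weights.

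The known obstructions to exactness concern other problems. Scheiderer \cite{Sch2} proved that there are convex semi-algebraic sets without a semidefinite representation, among them the convex hulls of suitable polynomial images of any surface. Bodirsky, Kummer and Thom \cite{BKT} characterized the cones of nonnegative polynomials with given support that have one. In a location problem, however, the available functions are prescribed by the demand points, they may satisfy differential equations, and their coefficients are restricted in sign and order. We will see that these features decide the answer. We are not aware of an earlier result that rules out an exact SDP formulation of a continuous ordered median problem.

Our first goal is to determine which \emph{demand points} allow an exact formulation for all real weights and over all compact semi-algebraic regions. For Euclidean sets with more than an absolute number of points, in any dimension, they are exactly the collinear ones. In the plane, for rational $\tau\notin\{1,2\}$, no sufficiently large set qualifies (Theorem \ref{th:points}).

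Our second goal is to find how far the class of \emph{weights} in \cite{BPE} can be enlarged. Monotonicity can be dropped if size is no concern (Proposition \ref{pr:nonneg}). Nonnegativity cannot be dropped for any rational $\tau>1$ and any $d\ge2$, even in unconstrained problems. In the Euclidean plane, one arbitrarily small negative weight and fifteen weighted demand points suffice (Theorem \ref{th:one}). For non-increasing weights with sum zero, Euclidean distances and unit demands, the answer depends on the dimension. It is positive on compact semi-algebraic regions of the plane and negative on some boxes in $\R^3$ (Theorem \ref{th:equity}).

The paper has five sections. Section \ref{s:pre} defines exact formulations and collects the tools. Section \ref{s:edge} proves an obstruction that lives along an edge of a planar region. Section \ref{s:loc} applies it to location problems and gives the matching positive results. Section \ref{s:con} contains the conclusions.

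\section{Preliminaries}\label{s:pre}

Throughout, $d\ge2$ and $\tau=r/s\ge1$, where $r,s$ are coprime positive integers. An \emph{instance} consists of a set $A=\{a_1,\ldots,a_n\}\subset\R^d$ of distinct points, demands $\omega_1,\ldots,\omega_n>0$, and a nonempty semi-algebraic set $\K\subseteq\R^d$. Put $u_a(p)=\|p-a\|_\tau$, and let $z(p)\in\R^n$ list the numbers $\omega_iu_{a_i}(p)$ in non-increasing order. The ordered median problem is
$$
\rho_\lambda:=\inf_{p\in\K}\om_\lambda(p),\qquad \om_\lambda(p):=\langle\lambda,z(p)\rangle .
$$

A \emph{spectrahedral shadow} is an affine image of a set $\{v:S(v)\succeq0\}$, where $S$ is an affine map with values in the symmetric matrices of some size. Finite intersections and convex hulls of finite unions of shadows are shadows. So is the set of linear inequalities valid on a shadow. References are given in the introduction of \cite{Sch2}.

\begin{defn}\label{def}
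An instance has an \emph{exact SDP formulation} for a set of weights $\Lambda\subseteq\R^n$ if there is a spectrahedral shadow $Z\subseteq\R^n$ such that
$$
\inf_{z\in Z}\langle\lambda,z\rangle=\rho_\lambda\quad\text{for all }\lambda\in\Lambda .
$$
\end{defn}

The program may have any size and may depend arbitrarily on $A$, $\omega$, $\K$ and $\tau$. The only requirement is that $\lambda$ enters linearly and only in the objective, as it does in the relaxations of \cite{BEP}. Some restriction on the role of $\lambda$ is necessary, because $\min\{t:t\ge\rho_\lambda\}$ is trivially exact.

For the positive results we use the following theorem.

\begin{theorem}[Scheiderer {\cite[Theorem 5.1]{Sch1}}]\label{th:curves}
The convex hull of a compact semi-algebraic set of dimension at most one is a spectrahedral shadow.
\end{theorem}

The negative results start from the known passage from semidefinite lifts to sums of squares (Gouveia, Parrilo and Thomas \cite{GPT}, Scheiderer \cite[Section 3]{Sch2}). We need it in this form.

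\begin{lemma}\label{le:sos}
Suppose that an instance has an exact SDP formulation for a polyhedron $\Lambda$. Then there is a finite-dimensional space $V$ of semi-algebraic functions on $\K$ such that $\om_\lambda-b$ is a sum of squares of elements of $V$ whenever $\lambda\in\Lambda$ and $b\le\rho_\lambda$.
\end{lemma}
\begin{proof}
These pairs $(\lambda,b)$ are the inequalities $\langle\lambda,z\rangle\ge b$ that are valid on $Z$ and have $\lambda\in\Lambda$. They therefore form a shadow $\{(\lambda(v),b(v)):S(v)\succeq0\}$, which we may assume nonempty. After restricting $v$ to the affine hull of the feasible set and removing the common kernel of the matrices, $S$ is strictly feasible.

For $p\in\K$, the affine function $v\mapsto\langle\lambda(v),z(p)\rangle-b(v)$ is nonnegative where $S(v)\succeq0$. By SDP duality it equals $\langle B(p),S(v)\rangle+\beta(p)$ for some $B(p)\succeq0$ and $\beta(p)\ge0$. These can be chosen semi-algebraically in $p$. For feasible $v$ we get
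$$
\om_{\lambda(v)}(p)-b(v)=\|B(p)^{1/2}S(v)^{1/2}\|_F^2+\beta(p).
$$
Let $V$ be spanned by $\beta^{1/2}$ and the entries of $B^{1/2}$.
\end{proof}

We write $R_\eta:=[-\eta,\eta]\times[0,\eta]$. The next lemma is the classical Puiseux theorem with a parameter.

\begin{lemma}\label{le:puiseux}
Let $h$ be a bounded semi-algebraic function on $R_\eta$. For all but finitely many $x_0\in(-\eta,\eta)$ there is an integer $q\ge1$ such that $h(x_0+x,t^q)$ agrees, for small $|x|$ and small $t>0$, with a convergent power series in $(x,t)$.
\end{lemma}
\begin{proof}
We have $P(x,y,h(x,y))=0$ for a nonzero square-free polynomial $P$, and $h$ is continuous off an algebraic curve. Multiply the equation of this curve by the leading coefficient and the discriminant of $P$ in its last variable. Write the product as $y^kD(x,y)$ with $D(x,0)\not\equiv0$, and let $D(x_0,0)\neq0$.

The roots of $P$ form a finite unramified covering of a complex domain $\{|x-x_0|<\varepsilon,\ 0<|y|<\varepsilon\}$, whose fundamental group is cyclic. They become single-valued after a substitution $y=t^q$, and then have at most a pole along $t=0$. By continuity $h$ agrees with one of them, and this one has no pole because $h$ is bounded.
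\end{proof}

\section{An obstruction along an edge}\label{s:edge}

We combine two ideas. One is Scheiderer's rescaling, around a generic point, of a nonnegative polynomial that is not a sum of squares \cite{Sch2}. The other is the use of power substitutions by Bodirsky, Kummer and Thom \cite{BKT}. At a generic point of an edge, the first acts along the edge and the second across it. As a result, the obstruction applies to functions that are degenerate in only one direction. This is what allows a single negative weight in Section \ref{s:one}.

We use the polynomial
$$
f(x,y):=x^2(1-x^2)^2+(1-x^2)\,y+y^2 .
$$
With its middle term doubled it would be $(y+1-x^2)^2+(x^2-1)^3$, a square plus a cube, like the sextic of Stengle \cite{Ste}.

\begin{lemma}\label{le:f}
We have $f(x,y)\ge0$ for $y\ge0$. For no integer $q\ge1$ is $f(x,t^q)$ a sum of squares in $\R[x,t]$.
\end{lemma}
\begin{proof}
If $|x|\le1$, all three terms are nonnegative. If $e=x^2-1\ge0$, then $f\ge e^2-ey+y^2\ge0$.

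Suppose that $f(x,t^q)$ is a sum of squares, and let $h=\sum_jh_j(x)t^j$ be one of the polynomials being squared. Give $x$ degree $1$ and $t$ degree $3/q$. Top-degree parts of squares cannot cancel, so $j\le q$ and $\deg h_j\le3-3j/q$. Since $f(\pm1,t^q)=t^{2q}$, we have $h_j(\pm1)=0$ for $j<q$. For $q/2\le j<q$ the polynomial $h_j$ is affine, so it is zero. Since $f(0,t^q)=t^q+t^{2q}$, we have $h_j(0)=0$ for $j<q/2$. Hence every $h(0,t)$ is a scalar multiple of $t^q$. Then $f(0,t^q)$ is a scalar multiple of $t^{2q}$, which is false.
\end{proof}

Call $i+3j$ the \emph{grade} of $x^iy^j$. The monomials of grade at most $6$ span the $12$-dimensional space
$$
\W:=\operatorname{span}\{1,x,\ldots,x^6,\ y,xy,x^2y,x^3y,\ y^2\}.
$$
If $F$ is analytic near the origin of $\R^2$, we denote by $JF\in\W$ the part of its Taylor series of grade at most $6$.

\begin{theorem}\label{th:edge}
Let $v\mapsto F_v$ be a linear map from a finite-dimensional space $E$ to the functions analytic near the origin of $\R^2$. Assume that $v\mapsto JF_v$ maps $E$ onto $\W$, and that $JF_{v^0}=\gamma x^6+\gamma'y^2$ with $\gamma,\gamma'>0$. Let $\eta>0$ be sufficiently small.

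Then, for every neighborhood $O$ of $v^0$ and every finite-dimensional space $V$ of semi-algebraic functions on $R_\eta$, there is $v\in O$ such that $F_v$ is nonnegative on $R_\eta$ but is not a sum of squares of elements of $V$.
\end{theorem}
\begin{proof}
The polynomial $g(x,y)=\gamma f(x,\sqrt{\gamma'/\gamma}\,y)\in\W$ also satisfies Lemma \ref{le:f}. Its part of grade $6$ is $\varrho^6$, where $\varrho:=(\gamma x^6+\gamma'y^2)^{1/6}$. Fix $T$ such that $g\ge\varrho^6/2$ wherever $\varrho\ge T$.

We first construct a family of nonnegative functions. Passing to a subspace that contains $v^0$, we may assume that $v\mapsto JF_v$ is bijective. Let $J_{x_0}F$ be the result of applying $J$ to $F(x_0+x,y)$. For small $|x_0|$ the map $v\mapsto J_{x_0}F_v$ is still bijective. By Taylor's formula there is $C>0$ such that
\begin{equation}\label{eq:taylor}
|F_v(x_0+x,y)-J_{x_0}F_v(x,y)|\le C\varrho(x,y)^7
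\end{equation}
for $\|v-v^0\|\le1$ and all $(x_0,x,y)$ near $0$. Take $\eta$ so small that all this holds for $|x_0|\le\eta$ and $(x,y)\in R_{2\eta}$, and that $C\varrho\le1/2$ on $R_{2\eta}$.

For $\delta>0$ define $v=v(x_0,\delta)$ by
\begin{equation}\label{eq:family}
J_{x_0}F_v=\delta^6g(x/\delta,y/\delta^3)+CT^7\delta^7 .
\end{equation}
Then $v\to v^0$ as $(x_0,\delta)\to0$. For small $|x_0|$ and $\delta$, therefore, $v\in O$ and \eqref{eq:taylor} applies. On $R_{2\eta}$ the right-hand side of \eqref{eq:family} is at least $C\varrho^7$. Indeed, both of its terms are nonnegative, the first is at least $\varrho^6/2$ where $\varrho\ge T\delta$, and the second is at least $C\varrho^7$ where $\varrho\le T\delta$. Thus $F_v\ge0$ on $R_\eta$.

Suppose that all these functions are sums of squares of elements of $V$. Only bounded functions can occur in such sums, so we may assume that $V$ consists of bounded functions. By Lemma \ref{le:puiseux} we can fix a small $x_0$ and an integer $q$ such that $h(x_0+x,t^q)$ is a convergent power series for every $h\in V$.

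Give $x$ degree $1$ and $t$ degree $3/q$. Choose a basis $h_1,\ldots,h_m$ of this space of series that is adapted to the filtration by lowest degree. The lowest-degree parts $\bar h_i$, of degrees $e_i$, are then linearly independent polynomials, and
$$
h_i^\delta(x,t):=\delta^{-e_i}h_i(\delta x,\delta^{3/q}t)\longrightarrow\bar h_i(x,t)\qquad(\delta\to0)
$$
uniformly on $[0,1]^2$. By assumption, there are matrices $G_\delta\succeq0$ such that
$$
\delta^{-6}F_{v(x_0,\delta)}(x_0+\delta x,\delta^3t^q)=(h^\delta)^{\top}G_\delta\,h^\delta\quad\text{on }[0,1]\times(0,1].
$$
By \eqref{eq:taylor} and \eqref{eq:family}, the left-hand side tends uniformly to $g(x,t^q)$. Integrate over the square. The Gram matrix of the $h_i^\delta$ tends to the positive definite Gram matrix of the $\bar h_i$, so $G_\delta$ stays bounded. A limit point $G\succeq0$ gives $g(x,t^q)=\bar h^{\top}G\,\bar h$, which contradicts Lemma \ref{le:f}.
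\end{proof}

\section{Ordered median location problems with signed weights}\label{s:loc}

\subsection{Some cases with an exact formulation}

The first case is an elementary disjunctive argument.

\begin{proposition}\label{pr:nonneg}
If $\K$ is a spectrahedral shadow, for example $\K=\R^d$, then the instance has an exact SDP formulation for $\Lambda=\R^n_+$.
\end{proposition}
\begin{proof}
For a permutation $\pi$, let $Z_\pi$ consist of the vectors $z_1\ge\cdots\ge z_n$ for which some $p\in\K$ satisfies $z_k\ge\omega_{\pi(k)}u_{a_{\pi(k)}}(p)$ for all $k$. This set is a shadow, because the epigraph of the norm is one \cite{BPE}. Sorting is monotone, so such a vector satisfies $z\ge z(p)$. Moreover, each $z(p)$ with $p\in\K$ belongs to some $Z_\pi$. Take $Z=\operatorname{conv}\bigcup_\pi Z_\pi$.
\end{proof}

The other cases come from a maximum principle. The cone of \emph{equity weights} is
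$$
\Lambda_{\rm eq}:=\{\lambda:\ \lambda_1\ge\cdots\ge\lambda_n,\ \ \lambda_1+\cdots+\lambda_n=0\}.
$$
It contains the range, $\lambda=(1,0,\ldots,0,-1)$, and the total envy, $\lambda_k=n+1-2k$.

\begin{proposition}\label{pr:max}
Let $\K$ be compact. There is an exact SDP formulation in each of the following cases:
\begin{enumerate}
\item[(a)] $\tau=2$, the set $A$ is collinear, and $\Lambda=\R^n$;
\item[(b)] $\tau=1$, $d=2$, and $\Lambda=\R^n$;
\item[(c)] $\tau=2$, $d=2$, all $\omega_i=1$, and $\Lambda=\Lambda_{\rm eq}$.
\end{enumerate}
\end{proposition}
\begin{proof}
In case (a) the distances depend only on the coordinate $x$ along the line and on the distance $y$ to it. We may therefore assume that $A$ lies on the $x$-axis of $\R^2$ and that $\K$ lies in the half-plane $y\ge0$.

In all three cases, let $U$ be the set of interior points of $\K$ near which every $u_a$ is analytic and a single permutation sorts the numbers $\omega_iu_{a_i}$. Then $\Gamma=\K\setminus U$ is compact, semi-algebraic and of dimension at most one. Let $\mathcal L=\Delta-y^{-1}\partial_y$ in case (a), and $\mathcal L=\Delta$ otherwise.

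We claim that $\mathcal L\,\om_\lambda\le0$ on $U$. In (a), $\Delta u_a=1/u_a$ and $\partial_yu_a=y/u_a$, so $\mathcal Lu_a=0$. In (b), each $u_a$ is locally affine. In (c), Chebyshev's sum inequality gives
$$
\Delta\om_\lambda=\sum_k\frac{\lambda_k}{z_k}\le\frac1n\Big(\sum_k\lambda_k\Big)\Big(\sum_k\frac1{z_k}\Big)=0 .
$$
For $\varepsilon>0$ we thus have $\mathcal L(\om_\lambda-\varepsilon x^2)<0$, so $\om_\lambda-\varepsilon x^2$ has no local minimum in $U$. Letting $\varepsilon\to0$ gives $\rho_\lambda=\min_\Gamma\om_\lambda$. By Theorem \ref{th:curves} we can take $Z=\operatorname{conv}z(\Gamma)$.
\end{proof}

\subsection{Large sets of demand points}

We now show that the line is the only source of large Euclidean examples. We use linear coordinates $(x,y,w)\in\R\times\R\times\R^{d-2}$, given by $p_1=2^{-1/\tau}(x+y)$, $p_2=2^{-1/\tau}(x-y)$ and $w=(p_3,\ldots,p_d)$. On the plane $w=0$ the norm becomes
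$$
N(x,y)=\big(\tfrac12|x+y|^\tau+\tfrac12|x-y|^\tau\big)^{1/\tau}.
$$
It is even in each variable, symmetric in $x$ and $y$, and satisfies $N(x,0)=|x|$.

Let $I$ be the set of the $11$ pairs $(i,j)$ of nonnegative integers with $1\le i+3j\le6$. We say that $A$ is \emph{rich} at $p$ if all $u_a$ are analytic at $p$ and the matrix
\begin{equation}\label{eq:matrix}
\big(\partial_x^i\partial_y^ju_a(p)\big)_{(i,j)\in I,\ a\in A}
\end{equation}
has rank $11$. For $\tau=2$ we allow any orthonormal coordinates in this definition.

Suppose that \eqref{eq:matrix} has rank at most $10$ along a segment or a plane on which its entries are analytic. Choose a largest minor that does not vanish identically, and border it with one fixed row and an arbitrary column. Expansion along that column gives
\begin{equation}\label{eq:pde}
\sum_{(i,j)\in I}\phi_{ij}\,\partial_x^i\partial_y^ju_a=0\qquad\text{for all }a\in A.
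\end{equation}
Here each $\phi_{ij}$ is zero or, up to sign, a minor of order at most $10$, and not all of them vanish identically. We let $m$ be the largest $i+j$ with $\phi_{ij}\not\equiv0$. For $\tau=2$ we first multiply column $a$ by $u_a^{11}$. The entries become polynomials of degree at most $11$, so the $\phi_{ij}$ are then polynomials of degree at most $110$.

\begin{lemma}\label{le:plane}
Let $d=2$. The set $A$ is rich at some point in each of the following cases:
\begin{enumerate}
\item[(a)] $\tau\notin\{1,2\}$ and $n$ is larger than a constant depending only on $\tau$;
\item[(b)] $\tau=2$, $n\ge111$ and $A$ is not collinear.
\end{enumerate}
\end{lemma}
\begin{proof}
We begin with the complex singularities of $N$. Put $\epsilon=(-1)^{s+1}$ and $\psi=\epsilon(x-y)/(x+y)$. On the sector where $x+y>0$ and $\psi>0$,
$$
N=2^{-1/\tau}(x+y)(1+\psi^\tau)^{1/\tau}.
$$
For fixed $y\ne0$, $\psi$ is a M\"obius function of $x$ that takes the value $\epsilon$ at infinity. The $r$ numbers $\zeta_k=e^{\mathrm i\pi(2k+1)/\tau}$, $0\le k<r$, are distinct. They differ from $\epsilon$, because $\zeta_k^r=(-1)^s\neq\epsilon^r$. So we can move $x$ in $\C$, avoiding any given finite set on the way, until $\log\psi$ reaches $\mathrm i\pi(2k+1)/\tau$. At that point $1+\psi^\tau$ has a simple zero, and
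$$
x=\mu_ky,\qquad\mu_k:=\frac{\epsilon+\zeta_k}{\epsilon-\zeta_k}.
$$
The $\mu_k$ are distinct and have real part zero. Near this point the continuation of $N$ is $(x-\mu_ky)^{1/\tau}$ times a nonvanishing holomorphic function. Since $0<1/\tau<1$, it follows that
\begin{equation}\label{eq:sing}
\partial_x^i\partial_y^jN=(x-\mu_ky)^{1/\tau-i-j}\big(C_{i+j}(-\mu_k)^j+o(1)\big),\qquad C_{i+j}\ne0 .
\end{equation}

Suppose now that $A$ is nowhere rich. Write $a=(a_x,a_y)$. Choose a horizontal segment, at a height $y_0$ different from every $a_y$, on which all the vectors $p-a$ lie in the sector. Take the relation \eqref{eq:pde} on this segment and put
$$
\sigma(x,\mu)=\sum_{i+j=m}\phi_{ij}(x)(-\mu)^j .
$$
This is a nonzero polynomial in $\mu$. Its degree is at most $2$, and it is at most $1$ unless $m=2$.

We claim that $\sigma(\cdot,\mu_k)\equiv0$ for each $k$. Suppose not. The entries of \eqref{eq:matrix} are algebraic functions of $x$ whose defining equations have degree bounded in terms of $\tau$. By taking resultants, the same holds for the $\phi_{ij}$ and for $\sigma(\cdot,\mu_k)$. Let $X\subset\C$ be the set of points at which a branch of some $\phi_{ij}$ is singular or a branch of $\sigma(\cdot,\mu_k)$ vanishes. Then $|X|$ is bounded in terms of $\tau$, and $|X|\le110$ for $\tau=2$.

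Continue \eqref{eq:pde} to the point $x_a=a_x+\mu_k(y_0-a_y)$. If $x_a\notin X$, the leading term given by \eqref{eq:sing} is nonzero, which is impossible. Thus every $x_a$ lies in $X$. In case (b) we have $\mu_k=\pm\mathrm i$, so the $x_a$ are distinct and $n\le110$. In case (a) we may assume from the start, exchanging the coordinates if necessary, that $A$ has at least $\sqrt n$ distinct abscissae. Since $\operatorname{Re}x_a=a_x$, we get $n\le|X|^2$. Both conclusions contradict the hypotheses, and the claim follows.

In case (a) we have $r\ge3$, so $\sigma$ has too many roots. In case (b) the roots $\pm\mathrm i$ force $m=2$, $\phi_{11}=0$ and $\phi_{20}=\phi_{02}\not\equiv0$. As $\Delta u_a=1/u_a$, relation \eqref{eq:pde} becomes
$$
\phi_{20}+\phi_{10}\,(x-a_x)+\phi_{01}\,(y_0-a_y)=0\qquad\text{for all }a\in A .
$$
Evaluating at a point where $\phi_{20}\neq0$ shows that $A$ is collinear, a contradiction.
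\end{proof}

\begin{lemma}\label{le:space}
Let $\tau=2$ and $d\ge3$. If $A$ is not collinear and $n$ is larger than an absolute constant, then $A$ is rich at some point.
\end{lemma}
\begin{proof}
Suppose that a plane contains $111$ points of $A$. If they are collinear, replace the plane by one through their line and a point of $A$ off that line. Lemma \ref{le:plane}(b) then applies inside the plane.

Otherwise, a greedy choice gives a subset $A'\subseteq A$ in which any four points are affinely independent, and whose size tends to infinity with $n$. Take a generic plane $\Pi$ with orthonormal coordinates $X=(x,y)$, and let $Q_a=u_a^2|_\Pi$. These polynomials lie in the $3$-dimensional affine space
$$
\mathcal Q=\{x^2+y^2+\alpha_1x+\alpha_2y+\alpha_0:\ \alpha\in\C^3\}.
$$
They are irreducible over $\C$, because $\Pi$ misses $A$.

Any four of the $Q_a$, $a\in A'$, are affinely independent. This condition is Zariski open in $\Pi$, so it is enough to check it for one plane. Take a plane in the affine hull of the four points that misses their circumcenter. If $\sum c_a=0$, then $\sum c_au_a^2$ is an affine function that vanishes at the circumcenter, and its gradient $-2\sum c_aa$ is parallel to the hull. If it also vanishes on the plane, then it vanishes on the hull. Hence $\sum c_aa=0$ and $c=0$.

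Suppose that $A$ is not rich at any point of $\Pi$. Multiplying \eqref{eq:pde} by $Q_a^{m-1/2}$ shows that $Q_a$ divides $\sum_{i+j=m}\phi_{ij}(\partial_xQ_a)^i(\partial_yQ_a)^j$. We always have $j\le2$, and $Q_a$ is prime to $\partial_xQ_a$. So there is a nonzero binary quadratic form $\sigma(X,\cdot)$, whose coefficients are polynomials of degree at most $110$, such that every $Q_a$ lies in
$$
Y=\{Q\in\mathcal Q:\ Q\text{ divides }\sigma(X,\nabla Q(X))\}.
$$
Division by $Q$, which is monic in $x$, shows that $Y$ is defined by equations of bounded degree. Hence it has a bounded number of irreducible components. For large $n$, one component contains four of the $Q_a$ with $a\in A'$. By Bertini's theorem it contains an irreducible curve $\Gamma$ through these four points. This curve lies in no plane, so its degree is at least $3$.

For generic $X\in\C^2$, the plane $\{Q\in\mathcal Q:Q(X)=0\}$ avoids the finitely many points of $\Gamma$ that are singular, at infinity, or reducible as polynomials. It is also transversal to $\Gamma$. Indeed, tangency at $Q$ means $Q(X)=\dot Q(X)=0$, where the tangent vector $\dot Q$ is a nonzero affine function. For each irreducible $Q$ there are at most two such $X$, so together they lie on a curve.

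Consequently, on some open ball in $\C^2$ there are three holomorphic maps $X\mapsto Q^k_X\in\Gamma$, with distinct irreducible values, such that $Q_X^k(X)=0$. For each $k$ the conics $Q_X^k=0$ foliate the ball, with nonzero normals $\nabla Q^k_X(X)$. These three normals are zeros of the quadratic form $\sigma(X,\cdot)$, so two of them are parallel on an open set. The two corresponding foliations have the same leaves there. Then two distinct irreducible conics share an arc, which is impossible.
\end{proof}

\begin{theorem}\label{th:points}
Let the demands $\omega_i>0$ be arbitrary and let $\Lambda=\R^n$.

{\rm(a)} Let $\tau=2$. There is an absolute constant $n_0$ such that, for $n\ge n_0$ and any $d\ge2$, the following are equivalent:
\begin{enumerate}
\item there is an exact SDP formulation for every compact semi-algebraic set $\K$;
\item there is an exact SDP formulation for every two-dimensional rectangle $\K$;
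\item $A$ is collinear.
\end{enumerate}
For $d=2$ one can take $n_0=111$.

{\rm(b)} Let $d=2$ and $\tau\notin\{1,2\}$. If $n$ is larger than a constant depending only on $\tau$, then for some rectangle $\K$ there is no exact SDP formulation.
\end{theorem}
\begin{proof}
Proposition \ref{pr:max}(a) gives (3)$\Rightarrow$(1), and (1)$\Rightarrow$(2) is clear. By Lemmas \ref{le:plane} and \ref{le:space}, it remains to find a rectangle without an exact formulation when $A$ is rich at a point $p$.

Each closed set $\{\omega_iu_{a_i}=\omega_ju_{a_j}\}$, $i\ne j$, has empty interior. Otherwise the two gradients would agree on an open set. The gradient of the norm has dual norm one and determines the direction of its argument, so we would get $\omega_i=\omega_j$ and then $a_i=a_j$. Since richness is an open condition, we may assume that the numbers $\omega_iu_{a_i}(p)$ are distinct.

Move $p$ to the origin. The sorting is constant nearby, so the functions $F_{\lambda,b}=\om_\lambda-b$, restricted to the $(x,y)$-plane, are analytic there. They range over the span of $1$ and the $u_a$. Richness says that $(\lambda,b)\mapsto JF_{\lambda,b}$ maps onto $\W$, and in particular $x^6+y^2$ is attained. For $\K=R_\eta$ with $\eta$ small, Theorem \ref{th:edge} shows that the space $V$ of Lemma \ref{le:sos} cannot exist.
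\end{proof}

\begin{remark}
For $\tau=2$, an $11\times11$ minor of \eqref{eq:matrix} at a fixed point, with its columns scaled as above, is a nonzero polynomial in the demand points. Hence almost every set of $n\ge11$ points in $\R^d$ already has a rectangle without an exact formulation.
\end{remark}

\subsection{Non-increasing weights and a single negative weight}\label{s:one}

In Theorem \ref{th:points} the edge is supplied by $\K$. In the next construction it is created by the sorting, as the bisector of two demand points, so no constraint on the location is needed.

\begin{theorem}\label{th:one}
Let $d\ge2$ and let $\tau>1$ be rational. There are $n\le22$ points in $\R^d$ and demands $\omega_i>0$ with the following property. For every semi-algebraic set $\K\supseteq\operatorname{conv}A$, including $\K=\R^d$, and every $\varepsilon>0$, there is no exact SDP formulation for the weights
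$$
\lambda_1\ge\cdots\ge\lambda_n\ge-\varepsilon\lambda_1 .
$$
For $\tau=2$ one can take $n=15$, and there is no exact SDP formulation even for
$$
\lambda_1\ge\cdots\ge\lambda_{14}\ge0\ge\lambda_{15}\ge-\varepsilon\lambda_1 .
$$
\end{theorem}

We need the Taylor coefficients of a Euclidean distance. Let $a=(t,h,k)\in\R\times\R\times\R^{d-2}$ be a unit vector. On the $x$-axis,
$$
\partial_x^2u_a=(1-t^2)(1-2tx+x^2)^{-3/2},\qquad \partial_yu_a=-h(1-2tx+x^2)^{-1/2}.
$$
Therefore, on the plane $w=0$,
\begin{equation}\label{eq:jet}
Ju_a=1-tx+(1-t^2)\sum_{j=2}^6\pi_j(t)x^j-hy\sum_{j=0}^3P_j(t)x^j+\frac{1-h^2}2\,y^2 ,
\end{equation}
where $P_j$ is the Legendre polynomial of degree $j$ and
$$
\pi_2=\frac12,\quad\pi_3=\frac t2,\quad\pi_4=\frac{5t^2-1}8,\quad\pi_5=\frac{7t^3-3t}8,\quad\pi_6=\frac{21t^4-14t^2+1}{16}.
$$
Let $J'F$ be obtained from $JF$ by deleting the terms in $1$, $x$ and $y^2$. It lies in a $9$-dimensional space $\W'$.

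\begin{lemma}\label{le:config}
Let $\tau>1$. There are a set $B$ of at most $20$ points of the plane $w=0$, off the $x$-axis, and real numbers $c_a$, $a\in B$, such that:
\begin{enumerate}
\item the functions $u_a(x,y,0)$, $a\in B$, are analytic at the origin, and the $J'u_a$ span $\W'$;
\item $\sum_{a\in B}c_aJ'u_a=\gamma x^6$ with $\gamma>0$;
\item the numbers $\kappa_a=c_aN(a)$ are distinct, and in their decreasing order a point $(0,-L)$, $L>0$, is immediately followed by $(0,L)$.
\end{enumerate}
For $\tau=2$ one can take $13$ points, with twelve coefficients positive and one negative.
\end{lemma}
\begin{proof}
Let $\tau=2$. Consider the ten points $e=(t,h)=(\cos\frac{j\pi}6,\pm\sin\frac{j\pi}6)$, $j=1,\ldots,5$, which are vertices of a regular dodecagon. By \eqref{eq:jet}, a linear functional on $\W'$ takes at $J'u_e$ the value $h^2\alpha(t)+h\beta(t)$, where $\deg\alpha\le4$ and $\deg\beta\le3$. It is the zero functional if $\alpha=\beta=0$. Vanishing at the ten points forces $\alpha$ and $\beta$ to have five roots each. So the $J'u_e$ span $\W'$.

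Put $\kappa_e=7$ at $(0,\pm1)$ and $\kappa_e=4$ at the other eight points. The terms that are odd in $t$ or in $h$ cancel. The totals of $\kappa_eh^2$ over $t^2=0,\frac14,\frac34$ are $14,12,4$, so
$$
\sum_e\kappa_eJ'u_e=\frac{14+12+4}2\,x^2+\frac{-14+3+11}8\,x^4+\frac{14-\frac{57}4+\frac{37}4}{16}\,x^6=15x^2+\frac9{16}x^6 .
$$
Moving a point radially by a factor $R$ multiplies the coefficient of $x^iy^j$ in its distance function by $R^{1-i-j}$. Hence
$$
120R\;J'\big(2u_{(0,-4R)}+u_{(0,4R)}-u_{(0,-R)}\big)=-15x^2+O(1/R)\qquad(R\to\infty).
$$
We add these three points with the displayed coefficients, and take $L=4R$.

It remains to remove the error and to make the $\kappa_e$ distinct. Replace $e$ by $R_ee$, with coefficient $\kappa_e/R_e$. At $R_e=1$, the derivative of this term with respect to $R_e$ is $-\kappa_eD(J'u_e)$, where $D$ is the invertible map that multiplies $x^iy^j$ by $i+j$. These derivatives span $\W'$. Take $R$ large and perturb the $\kappa_e$ slightly so that they are distinct. By the implicit function theorem, there are radii $R_e$ close to $1$ for which (2) holds with $\gamma=9/16$. Conditions (1) and (3) then hold as well.

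Let $\tau\neq2$. The proof of Lemma \ref{le:plane}(a) and a translation give nine points off the $x$-axis whose vectors $J'u_a$ form a basis of $\W'$. Express $x^6$ in this basis. Split each point into two copies, dividing its coefficient so that the eighteen numbers $\kappa_a$ are distinct and nonzero. Move the second copies slightly, and add two new points $(0,-L)$ and $(0,L)$ with very small coefficients $c_{(0,-L)}>c_{(0,L)}>0$. A small change in the coefficients of the first copies restores (2) and preserves (3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:one}]
\emph{Step 1: a degenerate global minimum.} Take $B$ from Lemma \ref{le:config} and put $H=\sum_{a\in B}c_au_a$, a function on $\R^d$. On the $x$-axis, $H=H(0)+\beta x+\gamma x^6+O(x^7)$ for some $\beta$. Choose $\alpha>0$ such that $H-H(0)-\beta x$ is positive, except at the origin, on the segment $\Sigma$ with ends $a_1=(2\alpha,0,0)$ and $a_2=(-\alpha,0,0)$. Let $A=B\cup\{a_1,a_2\}$. For large $M$ define
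$$
F^0=H+Mu_{a_1}+(M-\beta)u_{a_2}-b^0,
$$
where $b^0$ is chosen so that $F^0(0)=0$. Since $N(1,y)=1+\frac{\tau-1}2y^2+O(y^4)$,
\begin{equation}\label{eq:axis}
Ju_{a_1}=2\alpha-x+\frac{\tau-1}{4\alpha}\,y^2,\qquad Ju_{a_2}=\alpha+x+\frac{\tau-1}{2\alpha}\,y^2 .
\end{equation}
Thus $JF^0=\gamma x^6+\gamma'y^2$, with $\gamma'>0$ for large $M$.

Near the origin each $u_a$ is an analytic function of $(x,y,\theta)$, where $\theta=\|w\|_\tau^\tau$, and $\partial_\theta u_a>0$. So $\partial_\theta F^0(0)>0$ for large $M$. It follows that, for some value $M=M_1$, the function $F^0$ is positive on $U\setminus\{0\}$, where $U$ is an open neighborhood of the origin in $\R^d$.

Write $F^0=H_1+MG$, where $G=u_{a_1}+u_{a_2}-3\alpha$ and $H_1$ does not depend on $M$. We have $G\ge0$, so positivity on $U\setminus\{0\}$ persists for $M\ge M_1$. By strict convexity of the norm, $G$ vanishes only on $\Sigma$. On $\Sigma$ we have $H_1=H-H(0)-\beta x$, so the closed set $\{p\notin U:H_1(p)\le0\}$ does not meet $\Sigma$. On that set $G$ is at least a positive multiple of $1+\|p\|_\tau$, while $|H_1|=O(1+\|p\|_\tau)$. Hence, for all large $M$,
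\begin{equation}\label{eq:global}
F^0>0\ \text{ on }\R^d\setminus\{0\},\qquad\lim_{\|p\|_\tau\to\infty}F^0(p)/\|p\|_\tau>0 .
\end{equation}

\emph{Step 2: the demands.} List $B$ as $a_3,\ldots,a_n$ so that $\kappa_3>\cdots>\kappa_n$, and let $a_k=(0,-L)$ and $a_{k+1}=(0,L)$. Put $\kappa_1=2\alpha M$ and $\kappa_2=\alpha(M-\beta)$. Choose numbers
$$
\nu_1>\cdots>\nu_k=\nu_{k+1}>\cdots>\nu_n
$$
close to $1$, and set $\omega_i=\nu_i/N(a_i)$ and $\lambda_i^0=\kappa_i/\nu_i$. The $\nu_i$ can be fixed, independently of $M$, so that $\lambda^0$ is strictly decreasing for all large $M$. This defines the points and the demands.

Given $\varepsilon$, fix $M$ so large that, in addition, $\lambda_n^0>-\varepsilon\lambda^0_1$. Then $\lambda^0$ is an interior point of the cone $\Lambda$ of weights in the statement. Define
$$
F_{\lambda,b}=\sum_{i=1}^n\lambda_i\omega_iu_{a_i}-b,
$$
so that $F_{\lambda^0,b^0}=F^0$. By Lemma \ref{le:config}(1) and \eqref{eq:axis}, the map $(\lambda,b)\mapsto JF_{\lambda,b}$ is onto $\W$. So Theorem \ref{th:edge} applies to the restrictions of these functions to $w=0$.

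\emph{Step 3: the sorting creates an edge.} Let $\tilde F_{\lambda,b}$ be obtained from $F_{\lambda,b}$ by exchanging $\lambda_k$ and $\lambda_{k+1}$. Since $\omega_k=\omega_{k+1}$,
$$
\tilde F_{\lambda,b}=F_{\lambda,b}+(\lambda_k-\lambda_{k+1})\,\omega_k\,(u_{a_{k+1}}-u_{a_k}).
$$
The two functions agree on $y=0$. For non-increasing $\lambda$, the rearrangement inequality gives
\begin{equation}\label{eq:rearr}
\om_\lambda-b\ge\max\{F_{\lambda,b},\tilde F_{\lambda,b}\}\quad\text{on }\R^d .
\end{equation}
For $(\lambda,b)=(\lambda^0,b^0)$, the following inequalities hold at the origin:
\begin{equation}\label{eq:signs}
\partial_\theta F_{\lambda,b}>0,\qquad\partial_\theta\tilde F_{\lambda,b}>0,\qquad\partial_y\tilde F_{\lambda,b}<0 .
\end{equation}
Indeed, the first two derivatives are equal, and the third is $-2(\lambda^0_k-\lambda^0_{k+1})\omega_k$.

Choose $\eta$ small, and then a small neighborhood $O\subset\Lambda\times\R$ of $(\lambda^0,b^0)$. We can arrange that $R_\eta\times\{0\}\subset\operatorname{conv}A$ and that, for all $(\lambda,b)\in O$:
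\begin{itemize}
\item the inequalities \eqref{eq:signs} hold on the cube $[-\eta,\eta]^d$;
\item $F_{\lambda,b}\ge0$ outside this cube, by \eqref{eq:global};
\item $\om_\lambda-b=F_{\lambda,b}$ on $R_\eta\times\{0\}$, because $\omega_iu_{a_i}(0)=\nu_i$ and $u_{a_k}\ge u_{a_{k+1}}$ for $y\ge0$.
\end{itemize}
Let $(\lambda,b)\in O$ be such that $F=F_{\lambda,b}$ is nonnegative on $R_\eta\times\{0\}$. At a point of the cube with $y\ge0$ we have $F(x,y,w)\ge F(x,y,0)\ge0$. At a point of the cube with $y<0$ we have
$$
\tilde F(x,y,w)\ge\tilde F(x,y,0)\ge\tilde F(x,0,0)=F(x,0,0)\ge0 .
$$
By \eqref{eq:rearr}, $\om_\lambda\ge b$ on all of $\R^d$, and so $b\le\rho_\lambda$.

If there were an exact formulation, Lemma \ref{le:sos} would express every such $F$, on $R_\eta\times\{0\}$, as a sum of squares from one finite-dimensional space of semi-algebraic functions. This contradicts Theorem \ref{th:edge}.
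\end{proof}

\begin{remark}
On these instances every order of the hierarchy of \cite{BEP} is inexact for some admissible $\lambda$. This remains true after adding any finite number of variables and semidefinite constraints that do not depend on $\lambda$. The weight vector may vary with the order, and we make no claim about finite convergence for one fixed $\lambda$.
\end{remark}

\subsection{The equity problems}

The experiments in \cite{BEP} are carried out in the plane and in $\R^3$. For the class of equity weights these two settings behave differently.

\begin{theorem}\label{th:equity}
Let $\tau=2$, all $\omega_i=1$ and $\Lambda=\Lambda_{\rm eq}$. If $d=2$, every instance with $\K$ compact has an exact SDP formulation. If $d\ge3$, there are $2d+20$ points and a full-dimensional box $\K$ for which there is none.
\end{theorem}
\begin{proof}
The first assertion is Proposition \ref{pr:max}(c). Let $d\ge3$. For $a\ne0$, let $\Phi(a)\in\R^{d+10}$ consist of the number $1$, the eleven nonconstant coefficients of $Ju_a$, and the $d-2$ entries of $\nabla_wu_a(0)$.

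The components of $\Phi$ are linearly independent functions on the unit sphere. Indeed, by \eqref{eq:jet} the first twelve are linearly independent polynomials in $(t,h)$, and $(t,h)$ ranges over a whole disc because $d\ge3$. The remaining components are the entries of $-k$, which are odd in $k$.

Choose $d+10$ points of the sphere at which the vectors $\Phi(a)$ form a basis. There are coefficients $c_a$ such that
\begin{equation}\label{eq:equity}
\sum c_a=0,\qquad\sum c_aJu_a=\text{const}+x^6+y^2,\qquad\sum c_a\nabla_wu_a(0)=(1,\ldots,1).
\end{equation}
Split each point into two copies so that all $2d+20$ coefficients are distinct. Move the points radially by small amounts so that their norms are strictly ordered in the same way as their coefficients. Then restore \eqref{eq:equity} by a small change of the coefficients. Listed in decreasing order, they form a vector $\lambda^0$ in the relative interior of $\Lambda_{\rm eq}$.

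The sorting is constant near the origin. Let $E=\{(\lambda,b):\sum_i\lambda_i=0\}$, $F_{\lambda,b}=\om_\lambda-b$ and $b^0=\om_{\lambda^0}(0)$. The vectors $\Phi(a)$ still span, so the restrictions of the $F_{\lambda,b}$ to $w=0$ satisfy the hypotheses of Theorem \ref{th:edge} at $(\lambda^0,b^0)$.

Take $\K=R_\eta\times[0,\eta]^{d-2}$ with $\eta$ small. For $(\lambda,b)\in E$ close to $(\lambda^0,b^0)$ we have $\lambda\in\Lambda_{\rm eq}$, and $F_{\lambda,b}$ is increasing on $\K$ in each coordinate of $w$. Hence nonnegativity on $R_\eta\times\{0\}$ implies $b\le\rho_\lambda$. As before, Lemma \ref{le:sos} and Theorem \ref{th:edge} exclude an exact formulation.
\end{proof}

\section{Conclusions}\label{s:con}

As long as the weights enter only in the objective, the hierarchy of \cite{BEP} cannot in general be replaced by one exact SDP, however large. For unconstrained problems, nonnegative weights always admit such a program, and one negative weight can already prevent it in the Euclidean plane. For large Euclidean sets, exactness for all real weights over all compact semi-algebraic regions characterizes collinearity. The reason is that distances to collinear points satisfy a common elliptic equation, which confines an optimal solution to a curve.

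Several questions remain. We have not tried to minimize the numbers of points in our theorems. We do not know whether one negative weight suffices in Theorem \ref{th:one} when all demands are equal. We have also not extended the classification of Theorem \ref{th:points} to non-Euclidean norms in dimension three or more.

\end{document}
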